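\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\nU}{n_{\mathrm{U}}}
\newcommand{\nP}{n_{\mathrm{P}}}

\title{Confidence-Based Multi-Class Positive and Unlabeled Learning from Depleted Unlabeled Data:\\ Minimax Rates for Proper Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-class positive and unlabeled learning when a dictionary has removed entity tokens from the unlabeled data. The Conf-MPU method of Zhou, Li and Li (2022) counters this bias with confidence scores. Its error bound, however, is derived for unbiased unlabeled data and contains a term that never vanishes. We keep their known priors, representative positive samples and bounded loss, and let entity tokens be removed with unknown, token-dependent probabilities of at most a given $\rho\in[0,1]$. For a multi-scale risk estimator, \textbf{MS-MPU}, we prove a Rademacher bound with no such term. Suppose there are $2^d$ classifiers, $\nU$ unlabeled tokens and $\nP$ positives split in proportion to the priors. With entity prior $\pi$ and mean squared score error $\epsilon$, the expected excess risk is then at most a universal constant times
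\[
\sqrt{d/\nU}+\pi\sqrt{d/\nP}+\min\big\{\rho\pi,\ \sqrt{\rho}\,\epsilon^{1/4}+(\rho\pi d/\nP)^{1/3}\big\}.
\]
For learners that output a member of the class, we prove a lower bound that matches in all six parameters. It holds for a worst-case class under the zero-one loss, with at least two equally likely entity types, $\pi\le1/2$ and $\nP,\nU\ge d$.
\end{abstract}

\section{Introduction}
Training a Named Entity Recognition (NER) model takes many labeled tokens. Distantly Supervised NER (DS-NER) obtains them by matching text against a dictionary. What remains unmatched is a mixture of ordinary words and overlooked entities, so \citet{peng} cast the task as Positive and Unlabeled (PU) learning.

The standard PU risk estimator \citep{duplessis} needs the unlabeled tokens to follow the marginal distribution of all tokens. This is known as the \emph{PU assumption}. A dictionary breaks it, because each match takes an entity out of the unlabeled pool. \citet{zhou} identified this problem and introduced Conf-MPU, a multi-class PU (MPU) method that uses an estimated probability that each token is an entity. Their main theorem bounds its estimation error.

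That theorem leaves the motivating question open. Its proof treats the unlabeled tokens as draws from the marginal. Moreover, for a loss in $[0,1]$, the bound contains the term $2\pi(1+1/\tau)$, where $\pi$ is the total entity prior and $\tau$ is a threshold. Neither more data nor better scores reduce this term. With the default $\tau=1/2$ and the true CoNLL2003 priors reported in their paper, it exceeds $1$. Bounds without such a term are known \citep{hsieh,cmpu,csmpu}, but they also rest on the PU assumption.

We determine how much confidence scores can achieve when entities are missing from the unlabeled data. Throughout, the priors are known and the positive samples are representative, as in \citet{zhou}. Our contributions are the following.
\begin{itemize}
\item We introduce MS-MPU and bound its estimation error for bounded losses and general function classes, under token-dependent removal of entities (Theorem~\ref{thm:upper}). The bound vanishes with the score error and the sampling errors. The estimator has no threshold to tune. It takes an upper bound $\rho$ on the removal probability, and $\rho=1$ is always valid.
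\item We prove a matching lower bound for proper learners, that is, learners whose output lies in the class (Theorem~\ref{thm:minimax}). It holds for a worst-case finite class under the zero-one loss, with two or more balanced types and $\pi\le1/2$. Depletion introduces a fourth root of the score error and a cube-root rate in the number of positives. The input $\rho$ cannot be dispensed with when the score error is unknown (Proposition~\ref{prop:adapt}).
\item For $\rho=1$ and the zero-one loss, we identify exactly which finite classes with a padding token have these two slow exponents. The remaining classes admit square-root rates, and so do improper learners (Theorem~\ref{thm:class}).
\end{itemize}

\section{Preliminaries}
This section fixes the sampling model and recalls the bound that we improve. We write $\nu[g]=\int g\,d\nu$, and $w\nu$ for the measure with density $w$ with respect to $\nu$. The letter $K$ denotes a universal constant that may change between occurrences.

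\subsection{Multi-Class PU Learning}
A token $x\in\mathcal X$ has a label $y\in\{0,1,\dots,k\}$, where $0$ means non-entity. Let $P$ be the marginal law of $x$ and $P_i$ its law given $y=i$. The priors $\pi_i=p(y=i)$ are known, and $\pi=\sum_{i=1}^k\pi_i\in(0,1)$. Sums and minima over $i$ run over the entity types with $\pi_i>0$. The confidence score is $\lambda(x)=p(y>0\mid x)$, so that
\[
\mu:=\sum_i\pi_iP_i=\lambda P .
\]
The loss is bounded, and we rescale it to take values in $[0,1]$. With $\ell_{f,i}(x)=\ell(f(x),i)$, the risk of $f$ is
\begin{equation}\label{eq:risk}
\R(f)=\sum_i\pi_iP_i[\ell_{f,i}-\ell_{f,0}]+P[\ell_{f,0}].
\end{equation}
Let $f^*$ minimize $\R$ over a class $\F$. As usual, we assume that minimizers exist and that suprema over $\F$ can be taken over a fixed countable subclass.

We observe $n_i\ge1$ tokens $x_{ij}$ from each $P_i$ and $\nU\ge1$ unlabeled tokens from a law $Q$, all independent. Their empirical measures are $\hat P_i$ and $\hat Q$. Put
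\[
\hat\mu=\sum_i\pi_i\hat P_i,\qquad N=\min_i n_i/\pi_i .
\]
If the $n_i$ are proportional to the priors and sum to $\nP$, then $N=\nP/\pi$. We are also given a score estimate $\hl:\mathcal X\to[0,1]$, fixed independently of the samples, with error $\epsilon=P[(\hl-\lambda)^2]$. Either score may be zero. For a threshold $\tau>0$, define
\[
w_\tau=\one_{\hl>\tau}/\hl,\qquad v_\tau=\one_{\hl\le\tau},
\]
where $w_\tau=0$ on $\{\hl\le\tau\}$.

\subsection{Conf-MPU Learning}
Conf-MPU minimizes
\begin{equation}\label{eq:confmpu}
\sum_i\pi_i\hat P_i\big[\max\{0,\ \ell_{f,i}+(w_\tau-1)\ell_{f,0}\}\big]+\hat Q[v_\tau\ell_{f,0}].
\end{equation}
For $Q=P$, $\tau\in(0,1]$ and an $L$-Lipschitz loss, Theorem~1 of \citet{zhou} bounds the excess risk with probability $1-\delta$. Up to universal constants, the bound is
\begin{equation}\label{eq:old}
\frac{\pi}{\tau}+\frac1\tau\sum_i\pi_i\mathcal E_{n_i,P_i}+\mathcal E_{\nU,P}+\frac{\sqrt{P(\hl>\tau)\,\epsilon}}{\tau}.
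\end{equation}
Here $\mathcal E_{n,q}=L\,\Rad_{n,q}(\F)+\sqrt{\log((k+1)/\delta)/n}$, and $\Rad_{n,q}(\F)$ is the Rademacher complexity of $\F$ for $n$ draws from $q$.

\subsection{Depleted Unlabeled Data}
Suppose that an entity token $x$ is matched, and hence removed, with probability $\omega(x)$, and that non-entity tokens are never removed. We say that the \textbf{coverage is at most $\rho$} if, for some measurable $\omega:\mathcal X\to[0,\rho]$,
\begin{equation}\label{eq:model}
ZQ=P-\omega\mu=(1-\omega\lambda)P,\qquad Z=1-\mu[\omega].
\end{equation}
The learner knows neither $\omega$ nor $Z$. The case $\rho=0$ is the PU assumption. The case $\rho=1$ allows any pattern of removal, including removal of all entities.

The model applies when the positive samples are collected separately from the unlabeled pool. It also applies when they are the matched tokens themselves, provided that the matching probability depends only on the type. Our upper bounds cover both situations. Our lower bounds on the cost of depletion use token-dependent removal, so they concern the first.

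\section{Methodology}
We now define MS-MPU, explain its design and state its guarantee.

\subsection{MS-MPU Learning}
Depletion affects only the estimation of the last term of Eq.~\eqref{eq:risk}. We therefore need to estimate $P[g]$ for $g=\ell_{f,0}$, which we do in two steps.

First, we split the tokens at a threshold, following \citet{hsieh} and \citet{zhou}, and rescale the unlabeled part:
\begin{equation}\label{eq:T}
\hat T_\tau(g)=\hat\mu[w_\tau g]+\hat Z_\tau\hat Q[v_\tau g],\qquad
\hat Z_\tau\in\operatorname*{arg\,min}_{z\in[0,1]}\big|\hat\mu[w_\tau]+z\hat Q[v_\tau]-1\big|.
\end{equation}
Second, we combine the thresholds $\tau_j=2^{-j}\pi$. Let $M=\lceil\log_2N\rceil$ and $S_0(g)=\hat Q[g]$. For $j=1,\dots,M$, let
\begin{equation}\label{eq:S}
S_j(g)=\text{the point of }\big[S_{j-1}(g)-\rho\tau_j,\ S_{j-1}(g)+\rho\tau_j\big]\text{ nearest to }\hat T_{\tau_j}(g).
\end{equation}
The MS-MPU risk estimator is
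\begin{equation}\label{eq:ms}
\hat\R_{\rm MS}(f)=\sum_i\pi_i\hat P_i[\ell_{f,i}-\ell_{f,0}]+S_M(\ell_{f,0}),
\end{equation}
and $\hat f_{\rm MS}$ denotes a minimizer over $\F$. The estimator does not use $\epsilon$ or the complexity of $\F$. For $\rho=0$ it is the unbiased MPU estimator.

\subsection{Insights into MS-MPU Risk Estimator}
A change of estimator is needed, because the first term of \eqref{eq:old} cannot simply be deleted. Take $k=1$, $\tau=1/2$, the zero-one loss, $Q=P$ and $\hl=\lambda$. Let there be two tokens, with $P(a)=2/3$, $\lambda(a)=1/2$, $P(b)=1/3$ and $\lambda(b)=1/4$. Let $\F=\{f_a,f_b\}$, where $f_x$ tags only $x$ as an entity. The true risks are $5/12$ and $7/12$, whereas \eqref{eq:confmpu} converges to $3/4$ and $2/3$. Conf-MPU thus eventually selects $f_b$ and has excess risk $1/6$.

Informally, the design of \eqref{eq:S} comes from comparing two sources of information about tokens whose score is near $\tau$. The unlabeled data misstate the mass of these tokens by at most about $\rho\tau$, since only entities can be removed. The reweighted positives misstate it by about $\sqrt\epsilon/\tau$, and they are worth about $N\tau$ draws from $P$. The best threshold balances these errors, but only the first is known. Recursion \eqref{eq:S} lets each threshold move the estimate by at most this known amount. The steps before the best threshold are large enough to correct the depletion bias. The later steps may be unreliable, but their sizes form a geometric series.

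\subsection{Estimation Error Bound}
With independent uniform signs $\sigma$ and independent $x_j\sim q$, define the complexities of the loss classes by
\[
\Rad_{n,q}=\E\sup_{f\in\F}\frac1n\sum_{j=1}^n\sigma_j\ell_{f,0}(x_j),\qquad
\Rad_+=\E\sup_{f\in\F}\sum_{i,j}\frac{\pi_i}{n_i}\sigma_{ij}(\ell_{f,i}-\ell_{f,0})(x_{ij}).
\]
For $\delta\in(0,1)$ and $t=\log(3/\delta)$, set
\[
\Gamma_{n,q}=\Rad_{n,q}+\sqrt{t/n},\qquad \Gamma_+=\Rad_++\Big(t\sum_i\pi_i^2/n_i\Big)^{1/2}.
\]

\begin{theorem}\label{thm:upper}
Suppose that the loss takes values in $[0,1]$, the coverage is at most $\rho\in[0,1]$, and $\hl$ is fixed independently of the samples. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\R(\hat f_{\rm MS})-\R(f^*)\le K\left(\Gamma_++\Gamma_{\nU,Q}+\min\Big\{\rho\pi,\ \inf_{\tau>0}\Big[\rho\tau+\frac{\sqrt\epsilon}{\tau}+\Gamma_{\lceil N\tau\rceil,P}\Big]\Big\}\right).
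\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. To compare with \eqref{eq:old}, take real-valued functions and an $L$-Lipschitz loss, as in the proof of \citet{zhou}. Contraction gives $\Rad_{n,q}\le L\Rad_{n,q}(\F)$ and $\Rad_+\le2L\sum_i\pi_i\Rad_{n_i,P_i}(\F)$. So when $Q=P$, our bound is at most a universal constant times \eqref{eq:old}, whichever $\rho$ is supplied. In addition, at every coverage level it tends to zero when $\epsilon\to0$, the sample sizes grow and the complexities vanish.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:upper}, let $d\ge1$. Suppose that $\Rad_+\le\sqrt{2d\pi/N}$ and that $\Rad_{n,q}\le\sqrt{2d/n}$ for all $n$ and $q\in\{P,Q\}$. These conditions hold whenever $|\F|\le2^d$. Then $\E\R(\hat f_{\rm MS})-\R(f^*)\le K\Psi$, where
\begin{equation}\label{eq:psi}
\Psi=\sqrt{\frac d{\nU}}+\sqrt{\frac{\pi d}N}+\min\Big\{\rho\pi,\ \sqrt\rho\,\epsilon^{1/4}+\Big(\frac{\rho d}N\Big)^{1/3}\Big\}.
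\end{equation}
\end{corollary}
\begin{proof}
We have $\sum_i\pi_i^2/n_i\le\pi/N$, so the claim about finite classes follows from Massart's lemma. If $\rho=0$, the minimum in Theorem~\ref{thm:upper} is zero. Otherwise take $\tau=\epsilon^{1/4}/\sqrt\rho+(d/(\rho^2N))^{1/3}$. In both cases the excess risk is at most $K\Psi\sqrt{\log(3/\delta)}$ with probability at least $1-\delta$. The estimator does not depend on $\delta$, so we can integrate this tail bound.
\end{proof}

\section{Limits of DS-NER Classification}
This section shows that the rate $\Psi$ is unavoidable for proper learners, and examines the roles of the dictionary and of the class.

\subsection{Setup and Loss Function}
Classifiers now take values in $\{0,\dots,k\}$ and the loss is the zero-one loss. On one-hot outputs, the mean absolute error used by \citet{zhou} equals this loss times $2/(k+1)$.

Fix the priors, the sample sizes, $\rho$ and $\epsilon$. An \emph{instance} consists of a joint law with these priors, a law $Q$ with coverage at most $\rho$, and a function $\hl$ with error at most $\epsilon$. A proper learner sees the fixed parameters, the samples and the entire function $\hl$. It may randomize, and it returns some $\hat f\in\F$. The minimax excess risk is
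\[
\mathcal M(\F)=\inf_{\text{proper learners}}\ \sup_{\text{instances}}\ \big(\E\R(\hat f)-\R(f^*)\big).
\]

\subsection{Main Results}
\begin{theorem}\label{thm:minimax}
For all integers $k\ge2$ and $d\ge1$, there is a class $\F_d$ of $2^d$ classifiers on a finite token set with the following property. Let $0<\pi\le1/2$, $\pi_i=\pi/k$, $n_i=\nP/k$, $\nP,\nU\ge d$ and $\rho,\epsilon\in[0,1]$. Then, with $N=\nP/\pi$ in Eq.~\eqref{eq:psi},
\[
\Psi/K\le\mathcal M(\F_d)\le K\Psi .
\]
MS-MPU attains the upper bound for every class of at most $2^d$ classifiers.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. The theorem has three consequences for this class.
\begin{itemize}
\item Under the PU assumption, even exact scores do not improve the minimax rate.
\item A proper learner that ignores the scores has worst-case excess risk at least $\rho\pi/K$, however large the samples are. To see this, take $\epsilon=1$. This covers the minimizers of the unbiased, non-negative and constrained MPU risks.
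\item For fixed $\rho>0$ and $\pi$, no proper learner has a guarantee of order $\sqrt\epsilon+\nP^{-1/2}+\nU^{-1/2}$, which is the form suggested by dropping the first term of \eqref{eq:old}.
\end{itemize}

\subsection{Impact of Dictionary Coverage}
MS-MPU adapts to $\epsilon$ but takes $\rho$ as an input. One might hope for a learner that is consistent whenever the scores are exact or the PU assumption holds, without being told which. Appendix~\ref{app:adapt} rules this out.

\begin{proposition}\label{prop:adapt}
Let $k\ge2$, $0<\pi\le1/2$, $\pi_i=\pi/k$ and $0<\rho\le1$. There are two instances with the same $P_i$, $Q$ and $\hl$. The first has exact scores and coverage at most $\rho$, and the second satisfies the PU assumption. Any learner that returns a member of $\F_1$ using only the priors, the samples and $\hl$ has expected excess risks on them that sum to at least $\rho\pi/16$.
\end{proposition}

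\subsection{Impact of the Function Class}
Call a token a \emph{padding token} if every member of $\F$ maps it to $0$. Let $D$ be the set of tokens that at least one member maps to $0$. We say that $\F$ is \emph{closed under erasure} if, for all $f\in\F$ and $a\in D$, resetting $f(a)$ to $0$ gives a member of $\F$.

\begin{theorem}\label{thm:class}
Let $k\ge1$ and let $\F$ be a finite class with a padding token. Take $\rho=1$, $\epsilon\in[0,1]$, $n\ge1$, $n_i=\lceil n\pi_i\rceil$ and $\nU\ge n$. Let $\mathcal M^*(\F)$ be the supremum of $\mathcal M(\F)$ over the priors. There are constants $c_\F,C_\F>0$, depending only on $\F$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\F$ is not closed under erasure, then
\[
c_\F(\epsilon^{1/4}+n^{-1/3})\le\mathcal M^*(\F)\le C_\F(\epsilon^{1/4}+n^{-1/3}).
\]
\item[(b)] If $\F$ is closed under erasure, then $\mathcal M^*(\F)\le C_\F(\epsilon^{1/2}+n^{-1/2})$. Without closure, the same bound is attained by a learner that may output a classifier outside $\F$.
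\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:class}. The improper learner in part (b) consults $\hl$ at prediction time. It shows that the restriction to proper learners in Theorem~\ref{thm:minimax} is necessary.

\section{Related Work}
\paragraph{DS-NER.} The closest work is \citet{zhou}, from which we take the problem and the score-error model. \citet{cmpu} propose a constrained MPU estimator for the same task. They study depletion experimentally, and their error bound assumes $Q=P$.

\paragraph{PU Learning.} Unbiased and non-negative risk estimators are due to \citet{duplessis} and \citet{kiryo}. Multi-class versions include \citet{xu} and \citet{csmpu}. Recovering negative mass by reweighting positives with their confidence is due to \citet{ishida}. \citet{hsieh} combine such weights with unlabeled data through a threshold. For unlabeled data from the marginal, they obtain a bound with a $\sqrt\epsilon/\tau$ term and no constant term.

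Other works consider different forms of bias. \citet{hammoudeh} allow an arbitrary shift of the positive class, given an unlabeled sample from the test distribution. \citet{coudray} prove nearly matching minimax bounds for instance-dependent labeling with known propensities. \citet{kumagai} use confidence scores to maximize AUC from biased positives. In each of these settings, the unlabeled or pooled data provide a sample from the target marginal. Model \eqref{eq:model} in general does not, and we know of no earlier minimax analysis of it.

\paragraph{Importance Weighting.} Replacing large importance weights by a biased estimate is the idea of the SWITCH estimator \citep{wang}. Recursion \eqref{eq:S} is a clipped form of the principle of \citet{lepski}, which \citet{orenstein} and \citet{su} apply to importance sampling and off-policy evaluation. \citet{block} compare rejection and importance sampling for uniform mean estimation. Our Lemma~\ref{lem:thin} uses rejection sampling as a proof device, together with Le Cam's Poissonization argument. The lower bounds use the methods of Assouad and Le Cam \citep[see][]{tsybakov}.

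\section{Conclusion}
We have given a confidence-based risk estimator whose error bound can vanish even when entities are removed from the unlabeled data in an unknown, token-dependent way. In the balanced setting of Theorem~\ref{thm:minimax}, its rate is minimax optimal among proper learners. The results are statistical and concern exact risk minimizers. We have not studied optimization or run experiments, and biased positive samples and estimated priors lie outside the model.

\begin{thebibliography}{99}
\bibitem[Block and Polyanskiy(2023)]{block} A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.
\bibitem[Coudray et al.(2022)]{coudray} O. Coudray, C. Keribin, P. Massart and P. Pamphile. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277, 2022.
\bibitem[du Plessis et al.(2014)]{duplessis} M. C. du Plessis, G. Niu and M. Sugiyama. Analysis of learning from positive and unlabeled data. \emph{NeurIPS}, 2014.
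\bibitem[Hammoudeh and Lowd(2020)]{hammoudeh} Z. Hammoudeh and D. Lowd. Learning from positive and unlabeled data with arbitrary positive shift. \emph{NeurIPS}, 2020.
\bibitem[Hsieh et al.(2019)]{hsieh} Y.-G. Hsieh, G. Niu and M. Sugiyama. Classification from positive, unlabeled and biased negative data. \emph{ICML}, 2019.
\bibitem[Ishida et al.(2018)]{ishida} T. Ishida, G. Niu and M. Sugiyama. Binary classification from positive-confidence data. \emph{NeurIPS}, 2018.
\bibitem[Kiryo et al.(2017)]{kiryo} R. Kiryo, G. Niu, M. C. du Plessis and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. \emph{NeurIPS}, 2017.
\bibitem[Klein and Rio(2005)]{kleinrio} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability}, 33(3), 2005.
\bibitem[Kumagai et al.(2026)]{kumagai} A. Kumagai, T. Iwata, H. Takahashi, T. Nishiyama, K. Adachi and Y. Fujiwara. AUC maximization from biased positive-unlabeled data with confidence. arXiv:2609.10928, 2026.
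\bibitem[Ledoux and Talagrand(1991)]{ledoux} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lepski(1991)]{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35(3), 1991.
\bibitem[Orenstein(2018)]{orenstein} P. Orenstein. Robust importance sampling with adaptive winsorization. arXiv:1810.11130, 2018.
\bibitem[Peng et al.(2019)]{peng} M. Peng, X. Xing, Q. Zhang, J. Fu and X. Huang. Distantly supervised named entity recognition using positive-unlabeled learning. \emph{ACL}, 2019.
\bibitem[Su et al.(2020)]{su} Y. Su, P. Srinath and A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. \emph{ICML}, 2020.
\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wang et al.(2017)]{wang} Y.-X. Wang, A. Agarwal and M. Dud\'ik. Optimal and adaptive off-policy evaluation in contextual bandits. \emph{ICML}, 2017.
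\bibitem[Xu et al.(2017)]{xu} Y. Xu, C. Xu, C. Xu and D. Tao. Multi-positive and unlabeled learning. \emph{IJCAI}, 2017.
\bibitem[M. Zhang et al.(2025)]{csmpu} M. Zhang, J. Li, C. Hua and Y. Yang. Cost-sensitive unbiased risk estimation for multi-class positive-unlabeled learning. arXiv:2510.25226, 2025.
\bibitem[Y. Zhang et al.(2025)]{cmpu} Y. Zhang, M. Cen and H. Zhang. Constraint multi-class positive and unlabeled learning for distantly supervised named entity recognition. arXiv:2504.04963, 2025.
\bibitem[Zhou et al.(2022)]{zhou} K. Zhou, Y. Li and Q. Li. Distantly supervised named entity recognition via confidence-based multi-class positive and unlabeled learning. \emph{ACL}, 2022. arXiv:2204.09589.
\end{thebibliography}

\appendix
\section*{\LARGE Appendix}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We bound the error at one threshold, then the error of the recursion, and finally the random fluctuations. Let
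\[
\eta=P[|\hl-\lambda|]\le\sqrt\epsilon,\qquad \G=\{\ell_{f,0}:f\in\F\}\cup\{1\},\qquad \|\nu\|=\sup_{g\in\G}|\nu[g]| .
\]

\begin{lemma}\label{lem:one}
For all $g\in\G$ and $\tau\in(0,1]$,
\begin{align*}
|\hat Q[g]-P[g]|&\le\rho\pi+\|\hat Q-Q\|,\\
|\hat T_\tau(g)-P[g]|&\le\rho\tau+\eta/\tau+2\|w_\tau(\hat\mu-\mu)\|+2\|v_\tau(\hat Q-Q)\|.
\end{align*}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:model}, $P[g]-Q[g]=\mu[\omega g]-\mu[\omega]Q[g]$. Both terms lie in $[0,\rho\pi]$, which gives the first inequality.

For the second, drop the subscript $\tau$ and put $\nu=w\hat\mu+Zv\hat Q-P$. We claim that
\begin{equation}\label{eq:shift}
\hat T(g)-P[g]=\nu[g-a]\quad\text{for some number }a\in[0,1].
\end{equation}
If $\hat Q[v]=0$, take $a=0$. Otherwise $\hat Z\hat Q[v]$ is the projection of $1-\hat\mu[w]=Z\hat Q[v]-\nu[1]$ onto $[0,\hat Q[v]]$. This interval contains $Z\hat Q[v]$, so $(\hat Z-Z)\hat Q[v]=-a'\nu[1]$ for some $a'\in[0,1]$. Then \eqref{eq:shift} holds with $a=a'\hat Q[vg]/\hat Q[v]$.

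Using $\mu=\lambda P$, Eq.~\eqref{eq:model} and $w\hl+v=1$, we get
\[
\nu=w(\hat\mu-\mu)+Zv(\hat Q-Q)+bP,\qquad b=w(\lambda-\hl)-v\omega\lambda .
\]
Where $\hl>\tau$, we have $|b|\le|\lambda-\hl|/\tau$. Elsewhere $|b|\le\rho\lambda\le\rho\tau+|\lambda-\hl|$. Hence $P[|b|]\le\rho\tau+\eta/\tau$. Since $|g-a|\le1$, this bounds the contribution of $bP$ to \eqref{eq:shift}. Since $g$ and $1$ belong to $\G$, each of the other two measures contributes at most twice its norm.
\end{proof}

The next lemma shows that the recursion does nearly as well as stopping at the best threshold.

\begin{lemma}\label{lem:clip}
Let $T,T_0,\dots,T_M$ be real numbers, let $A\ge0$, and let $b_j=2^{-j}b_0\ge0$. Put $S_0=T_0$, and let $S_j$ be the projection of $T_j$ onto $[S_{j-1}-b_j,S_{j-1}+b_j]$. If $J\le M$ and $|T_j-T|\le b_j+A$ for $0\le j\le J$, then $|S_M-T|\le2b_J+A$.
\end{lemma}
\begin{proof}
We show by induction that $|S_j-T|\le b_j+A$ for $j\le J$. This holds for $j=0$. For $j\ge1$, since $b_{j-1}=2b_j$,
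\[
S_j\le\max\{T_j,\ S_{j-1}-b_j\}\le T+b_j+A .
\]
The lower bound is symmetric. Finally, $|S_M-S_J|\le\sum_{j>J}b_j=b_J$.
\end{proof}

We turn to the fluctuations. Let $\Delta_x$ be the point mass at $x$, and let $s_q(n)=\E\|\sum_{j\le n}\sigma_j\Delta_{x_j}\|$ for independent $x_j\sim q$. The function $s_q$ is nondecreasing by Jensen's inequality and subadditive by the triangle inequality. For any fixed $f_0\in\F$,
\[
\|\nu\|\le\sup_{f,f'}\nu[\ell_{f,0}-\ell_{f',0}]+|\nu[\ell_{f_0,0}]|+|\nu[1]| .
\]
Since $t>1$, it follows that
\begin{equation}\label{eq:s}
s_q(n)/n\le2\Rad_{n,q}+2/\sqrt n\le2\Gamma_{n,q}.
\end{equation}
The following lemma compares the reweighted positives with $\lceil N\tau\rceil$ draws from $P$.

\begin{lemma}\label{lem:thin}
Let $\tau\ge1/N$ and $m=\lceil N\tau\rceil$. Then
\[
\E\Big\|\sum_{i,j}\frac{\pi_i}{n_i}\sigma_{ij}w_\tau(x_{ij})\Delta_{x_{ij}}\Big\|\le20\,\Gamma_{m,P}+2\eta/\tau .
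\]
\end{lemma}
\begin{proof}
Let $H=\{\lambda\le2\hl\}$. Outside $H$ we have $\lambda\le2|\lambda-\hl|$. The terms with $x_{ij}\notin H$ therefore contribute at most $\mu[w_\tau\one_{H^c}]\le2\eta/\tau$.

For the other terms, define $a_i=N\tau(\pi_i/n_i)w_\tau\one_H$. It takes values in $[0,1]$, because $N\pi_i\le n_i$ and $\tau w_\tau\le1$. Given the tokens and signs, draw independent Bernoulli variables $B_{ij}$ with means $a_i(x_{ij})$, and put $Y_{ij}=\sigma_{ij}B_{ij}\Delta_{x_{ij}}$. By Jensen's inequality over the $B_{ij}$, the terms in $H$ contribute at most $\E\|\sum_{i,j}Y_{ij}\|/(N\tau)$.

Take independent copies $Y_{ij}^{(1)},Y_{ij}^{(2)},\dots$ of each $Y_{ij}$, and independent Poisson variables $C_{ij}$ of mean $1$. Let $Y^*=\sum_{i,j}\sum_{r=1}^{C_{ij}}Y_{ij}^{(r)}$. All copies are centered, so the conditional mean of $Y^*$ given the first copies is $(1-e^{-1})\sum_{i,j}Y_{ij}^{(1)}$. Thus
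\[
(1-e^{-1})\,\E\Big\|\sum_{i,j}Y_{ij}\Big\|\le\E\|Y^*\| .
\]
The tokens retained in $Y^*$ carry independent signs and form a Poisson process with intensity
\[
\sum_in_ia_iP_i=N\tau\,w_\tau\one_H\lambda P\le2mP .
\]
Add an independent Poisson process, also with independent signs, so that the total intensity is $2mP$. The added signed sum is centered, so the expected norm does not decrease. With $C$ a Poisson variable of mean $2m$, we obtain
\[
\E\|Y^*\|\le\E s_P(C)\le\E[C/m+1]\,s_P(m)=3s_P(m).
\]
Since $m\le2N\tau$ and $6/(1-e^{-1})<10$, the terms in $H$ contribute at most $10s_P(m)/m$. Inequality \eqref{eq:s} completes the proof.
\end{proof}

Besides symmetrization and McDiarmid's inequality, we use two standard results.
\begin{itemize}
\item \emph{L\'evy's inequality} \citep[Proposition~2.3]{ledoux}. For independent symmetric random vectors, the expected maximum norm of the partial sums is at most twice the expected norm of the full sum.
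\item \emph{The Klein--Rio inequality} \citep[Theorem~1.1]{kleinrio}. Let $\xi_r$ be finitely many independent variables. Let $X=\sup_h\sum_rh_r(\xi_r)$ over a countable family with $\E h_r(\xi_r)=0$, $|h_r|\le b$ and $\sum_r\E h_r(\xi_r)^2\le\varsigma^2$. Then, for $z>0$,
\[
\Pr(X\ge\E X+z)\le\exp\Big(-\frac{z^2}{2\varsigma^2+4b\E X+3bz}\Big).
\]
In particular, $X\le2\E X+\varsigma\sqrt{2t}+4bt$ with probability at least $1-e^{-t}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $D_f=\sum_i\pi_i(\hat P_i-P_i)[\ell_{f,i}-\ell_{f,0}]$ and $U=\sup_{f,f'}(D_f-D_{f'})$. Since $\hat f_{\rm MS}$ minimizes \eqref{eq:ms},
\begin{equation}\label{eq:erm}
\R(\hat f_{\rm MS})-\R(f^*)\le U+2\sup_{g\in\G}|S_M(g)-P[g]| .
\end{equation}
Symmetrization gives $\E U\le4\Rad_+$. Replacing $x_{ij}$ changes $U$ by at most $4\pi_i/n_i$. By McDiarmid's inequality, $U\le4\Gamma_+$ with probability at least $1-\delta/3$.

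Next, let $V$ be the maximum of $\|\hat Q-Q\|$ and of $\|v_{\tau_j}(\hat Q-Q)\|$ over $1\le j\le M$. Symmetrize, condition on the unlabeled tokens, and sort them by increasing $\hl$. Each symmetrized measure is then a partial sum of the same sequence. L\'evy's inequality and \eqref{eq:s} give $\E V\le4s_Q(\nU)/\nU\le8\Gamma_{\nU,Q}$. Replacing one token changes $V$ by at most $1/\nU$, so $V\le9\Gamma_{\nU,Q}$ with probability at least $1-\delta/3$.

Apply Lemma~\ref{lem:clip} with $T=P[g]$, $T_0=\hat Q[g]$, $T_j=\hat T_{\tau_j}(g)$ for $j\ge1$, and $b_j=\rho\tau_j$. By Lemma~\ref{lem:one}, we may take $J=0$ and $A=V$. This gives
\begin{equation}\label{eq:first}
\sup_{g\in\G}|S_M(g)-P[g]|\le2\rho\pi+V .
\end{equation}

Now fix a deterministic $\tau>0$, and put $m=\lceil N\tau\rceil$ and $\Phi(\tau)=\rho\tau+\sqrt\epsilon/\tau+\Gamma_{m,P}$. We prove the theorem with $\Phi(\tau)$ in place of the infimum. If $\Phi(\tau)\ge\rho\pi$, then \eqref{eq:erm} and \eqref{eq:first} suffice. Otherwise $\tau<\pi$, $\eta<\tau$ and $1<t<m$. The last condition implies $\tau>1/N$.

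Let $J$ be the largest integer with $\tau_J\ge\tau$. Then $0\le J\le M$ and $\tau_J<2\tau$. Define
\[
W=\max_{0\le j\le J}\|w_{\tau_j}(\hat\mu-\mu)\| .
\]
Lemmas~\ref{lem:one} and~\ref{lem:clip}, with $A=\eta/\tau+2W+2V$, give
\begin{equation}\label{eq:second}
\sup_{g\in\G}|S_M(g)-P[g]|\le4\rho\tau+\eta/\tau+2W+2V .
\end{equation}
For $j\le J$ we have $w_{\tau_j}=w_\tau\one_{\hl>\tau_j}$. Symmetrize and sort all positive tokens by decreasing $\hl$. L\'evy's inequality and Lemma~\ref{lem:thin} then yield
\[
\E W\le80\,\Gamma_{m,P}+8\eta/\tau .
\]
Before centering, each summand of $\hat\mu[w_{\tau_j}g]$ lies in $[0,1/(N\tau)]\subseteq[0,2/m]$. The sum of their variances is therefore at most
\[
\frac2m\mu[w_\tau]\le\frac2m\Big(1+\frac\eta\tau\Big)\le\frac4m .
\]
Apply the Klein--Rio inequality to the centered sums and their negatives. With probability at least $1-\delta/3$,
\[
W\le2\E W+\sqrt{8t/m}+8t/m\le171\,\Gamma_{m,P}+16\eta/\tau .
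\]
Combining the three events with \eqref{eq:erm} and \eqref{eq:second} proves the bound with $\Phi(\tau)$. Finally, $\Phi$ is deterministic, so we may choose $\tau$ with $\Phi(\tau)\le\inf\Phi+\Gamma_{\nU,Q}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:lower}
The upper bound is Corollary~\ref{cor:rate}. For the lower bound we construct one class and four families of instances.

\paragraph{The class.} The tokens are $o$, $o_+$, $a_{r,s}$ and $c_{r,i}$, for $1\le r\le d$, $s=\pm1$ and $1\le i\le k$. Type indices are cyclic. For $u\in\{\pm1\}^d$, let $f_u(o)=f_u(o_+)=0$ and
\[
f_u(a_{r,s})=\begin{cases}0&\text{if }s=u_r,\\1&\text{otherwise,}\end{cases}\qquad
f_u(c_{r,i})=\begin{cases}i&\text{if }u_r=1,\\i+1&\text{otherwise.}\end{cases}
\]
Set $\F_d=\{f_u\}$.

\paragraph{Testing.} Each family is indexed by $\theta\in\{\pm1\}^d$, and neither its priors nor $\hl$ depend on $\theta$. Suppose that flipping any one coordinate of $\theta$ changes the law of the data by Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random $\theta$, the output $f_{\hat u}$ of any learner then satisfies
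\begin{equation}\label{eq:assouad}
\Pr(\hat u_r\ne\theta_r)\ge1/4\quad\text{for every }r .
\end{equation}
We also use one computation repeatedly. If two laws differ only by swapping the masses $q(1+\gamma)$ and $q(1-\gamma)$ of two tokens, with $0\le\gamma\le1/2$, then their divergence is
\begin{equation}\label{eq:kl}
2q\gamma\log\frac{1+\gamma}{1-\gamma}\le8q\gamma^2 .
\end{equation}

\paragraph{A common form for the first three families.} Let $0\le\beta\le\pi/2$, $0<\gamma\le1/2$ and $\alpha\in\{0,\gamma\}$. Set
\begin{equation}\label{eq:family}
P(a_{r,s})=\frac{1+s\theta_r\gamma}{4d},\qquad \mu(a_{r,s})=\frac{\beta(1+s\theta_r\alpha)}{4d}.
\end{equation}
Also set $P(o_+)=\mu(o_+)=\pi-\beta/2$, $P(o)=1/2-\pi+\beta/2$ and $\mu(o)=0$. The tokens $c_{r,i}$ have no mass. Then $P$ is a probability measure, $0\le\mu\le P$ and $\mu[1]=\pi$. The type of an entity is uniform and independent of the token, so $P_i=\mu/\pi$. Let $\hl$ equal $\beta$ on every $a_{r,s}$, $0$ on $o$, and $1$ elsewhere.

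Predicting $1$ instead of $0$ at $x$ adds $P(x)-(1+1/k)\mu(x)$ to the risk. Since $\beta\le1/4$, the classifier $f_\theta$ is optimal, and each coordinate with $u_r\ne\theta_r$ costs
\[
\frac{\gamma-(1+1/k)\beta\alpha}{2d}\ge\frac{\gamma}{4d}.
\]
Whenever the instances are admissible and \eqref{eq:assouad} holds, we conclude that $\mathcal M(\F_d)\ge\gamma/16$.

\paragraph{Family 1: the unlabeled sample.} Take $\beta=\alpha=0$, $\omega=0$ and $\gamma=\frac12\sqrt{d/\nU}$. The scores are exact, and the $P_i$ do not depend on $\theta$. By \eqref{eq:kl}, the divergence is at most $2\nU\gamma^2/d=1/2$. Hence $\mathcal M(\F_d)\ge\frac1{32}\sqrt{d/\nU}$.

\medskip
The next two families are needed only for $\rho>0$. In both, take $\gamma=\rho\beta/2$, and let $\omega$ equal $\rho/(1+\alpha)$ on the tokens $a_{r,\theta_r}$ and $0$ elsewhere. This removes mass $\rho\beta/(4d)=2\gamma/(4d)$ from the heavier token of each pair. So $ZQ(a_{r,s})=(1-\gamma)/(4d)$ for both signs, and $Q$ does not depend on $\theta$.

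\paragraph{Family 2: the score error.} Suppose $\epsilon>0$, and take $\alpha=0$ and $\beta=\min\{\pi/2,\epsilon^{1/4}/\sqrt\rho\}$. The score error is
\[
\sum_{r,s}\frac{1+s\theta_r\gamma}{4d}\Big(\beta-\frac{\beta}{1+s\theta_r\gamma}\Big)^2=\frac{\beta^2\gamma^2}{2(1-\gamma^2)}\le\rho^2\beta^4\le\epsilon .
\]
The law of the data does not depend on $\theta$. Therefore
\[
\mathcal M(\F_d)\ge\tfrac1{32}\min\{\rho\pi/2,\ \sqrt\rho\,\epsilon^{1/4}\},
\]
which also holds trivially for $\epsilon=0$.

\paragraph{Family 3: positives with low scores.} Take $\alpha=\gamma$ and $\beta=\min\{\pi/2,(d/(\rho^2N))^{1/3}\}$. The scores are exact, and only the positive samples depend on $\theta$. By \eqref{eq:kl} with $q=\beta/(4d\pi)$, the divergence is at most
\[
\frac{2\nP\beta\gamma^2}{d\pi}=\frac{N\rho^2\beta^3}{2d}\le\frac12 .
\]
Hence $\mathcal M(\F_d)\ge\frac1{32}\min\{\rho\pi/2,(\rho d/N)^{1/3}\}$.

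\paragraph{Family 4: the entity types.} Let $\gamma=\frac13\sqrt{d/\nP}$ and $\omega=0$. Put mass $1-\pi$ on $o$, with label $0$. Put mass $\pi/(kd)$ on each $c_{r,i}$, with label $i$ with probability $(1+\theta_r\gamma)/2$ and label $i+1$ otherwise. Every type has prior $\pi/k$. We supply exact scores. Neither they nor $Q=P$ depend on $\theta$, while
\[
P_i(c_{r,i})=\frac{1+\theta_r\gamma}{2d},\qquad P_i(c_{r,i-1})=\frac{1-\theta_r\gamma}{2d}.
\]
By \eqref{eq:kl}, the divergence is at most $4\nP\gamma^2/d<1/2$. Each wrong coordinate costs $\pi\gamma/d$, so $\mathcal M(\F_d)\ge\pi\gamma/4=\frac1{12}\sqrt{\pi d/N}$.

\medskip
For nonnegative numbers, $\min\{A,B+C\}\le\min\{A,B\}+\min\{A,C\}$. Averaging the four bounds thus gives $\mathcal M(\F_d)\ge\Psi/K$. \qed

\section{Proof of Proposition~\ref{prop:adapt}}\label{app:adapt}
For the first instance, use the joint law \eqref{eq:family} with $d=1$, $\theta_1=1$, $\alpha=0$, $\beta=\pi/2$ and $\gamma=\rho\beta/4$. Supply its exact score as $\hl$. Let $\omega=\rho$ on $a_{1,1}$ and $\omega=0$ elsewhere. This removes mass $\gamma$, so
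\[
ZQ(a_{1,1})=\frac{1-3\gamma}4,\qquad ZQ(a_{1,-1})=\frac{1-\gamma}4 .
\]
Since $\gamma\le1/16$ and $\beta\le1/4$, we have $Q\ge ZQ\ge\mu$. We can therefore define a second instance with marginal $Q$, the same $\mu$, uniform types, no removal and the same $\hl$. The data have the same law in both.

In the first instance, $\R(f_{-1})-\R(f_1)=\gamma/2$. In the second, $\R(f_1)-\R(f_{-1})=\gamma/(2Z)\ge\gamma/2$. The learner's output has the same law in both, so its expected excess risks sum to at least $\gamma/2=\rho\pi/16$. \qed

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}
\paragraph{Part (a).} The upper bound follows from Corollary~\ref{cor:rate}, since $N\ge n$ and $\nU\ge n$.

For the lower bound, let $o$ be the padding token. Choose $f\in\F$ and $a\in D$ such that resetting $f(a)$ to $0$ leaves the class. Then $f(a)\ne0$, so $a\ne o$. The set $\F^0=\{h\in\F:h(a)=0\}$ is nonempty, and each of its members differs from $f$ at some token other than $a$ and $o$. Choose one such token for each member, and call the distinct chosen tokens $x_1,\dots,x_s$. Let $\kappa\ge1$ be the least number of them on which a member of $\F^0$ differs from $f$.

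Let $0<\beta\le1/4$, $\gamma=\beta/2$, $\alpha\in\{0,\gamma\}$ and $\theta=\pm1$. Define $q,A>0$ by
\[
sq+2A=1,\qquad A(1-2\beta)=\kappa q .
\]
Then $A\ge q$, so $1/(s+2)\le A\le1/2$. Give each $x_r$ mass $q$ and the deterministic label $f(x_r)$. Set
\[
P(a)=A(1+\theta\gamma),\quad P(o)=A(1-\theta\gamma),\quad \mu(a)=\beta A(1+\theta\alpha),\quad \mu(o)=\beta A(1-\theta\alpha),
\]
and let all entities at $a$ and $o$ have type $i=f(a)$. The priors do not depend on $\theta$. Let $\hl$ equal $\beta$ on $a$ and $o$, $\lambda$ on the $x_r$, and $0$ elsewhere. Let $\omega=1/(1+\alpha)$ on the heavier of $a$ and $o$, and $\omega=0$ elsewhere. This removes mass $\beta A=2A\gamma$, so $Q$ does not depend on $\theta$.

The classifier $f$ is optimal in $\F\setminus\F^0$. The least risk in $\F^0$ is
\[
\R(f)+\kappa q-\big(P(a)-2\mu(a)\big)=\R(f)-\theta A(\gamma-2\beta\alpha).
\]
So $\theta$ determines which of these two sets contains the optimum, and choosing from the wrong set costs at least $A\gamma/2$. If the divergence between the two data laws is at most $1/2$, the argument for \eqref{eq:assouad} gives
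\[
\mathcal M^*(\F)\ge\frac{A\gamma}8\ge\frac{\beta}{16(s+2)} .
\]

We apply this twice. First, if $\epsilon>0$, take $\alpha=0$ and $\beta=\epsilon^{1/4}/4$. The data laws coincide, and the score error is $2A\beta^2\gamma^2/(1-\gamma^2)\le\beta^4\le\epsilon$. Second, take $\alpha=\gamma$ and $\beta=n^{-1/3}/4$. The scores are exact, and only the sample of type $i$ depends on $\theta$. Since $\pi_i\ge2\beta A$, Eq.~\eqref{eq:kl} bounds the divergence by
\[
8(n\pi_i+1)\frac{\beta A}{\pi_i}\gamma^2\le4(n\beta+1)\gamma^2=n\beta^3+\beta^2<\frac12 .
\]
Averaging the two lower bounds and using $s\le|\F|$ proves (a).

\paragraph{Part (b).} For $f\in\F$, let $f^\downarrow$ equal $0$ on $D\cap\{\hl\le1/2\}$ and equal $f$ elsewhere. Suppose that $\F$ is closed under erasure. Then $f$ is nonzero at only finitely many tokens of $D$, since otherwise single erasures would produce infinitely many members. Hence $f^\downarrow\in\F$. The rest of the proof does not use closure.

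At an erased token, the conditional risk grows by at most $2\lambda-1\le2|\lambda-\hl|$. Therefore $\R(f^\downarrow)\le\R(f)+2\sqrt\epsilon$. Let the learner minimize
\[
\hat L(h)=\sum_i\pi_i\hat P_i\big[\ell_{h,i}+(w_{1/2}-1)\ell_{h,0}\big]
\]
over $h\in\{f^\downarrow:f\in\F\}$. For each such $h$, we have $\ell_{h,0}=\one_{D^c}$ on $\{\hl\le1/2\}$. By Eq.~\eqref{eq:risk},
\[
\E\hat L(h)=\R(h)-P[v_{1/2}\one_{D^c}]+P\big[w_{1/2}(\lambda-\hl)\ell_{h,0}\big].
\]
The second term does not depend on $h$, and the third is at most $2\sqrt\epsilon$ in absolute value. The integrands in $\hat L$ are bounded by $2$ in absolute value, and $\sum_i\pi_i^2/n_i\le1/n$. Symmetrization and Massart's lemma give
\[
\E\max_h|\hat L(h)-\E\hat L(h)|\le K\sqrt{\log(2|\F|)/n}.
\]
The expected excess risk is therefore at most $6\sqrt\epsilon+K\sqrt{\log(2|\F|)/n}$. \qed

\end{document}
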